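# Asymptotically sharp restricted isometry thresholds for weighted $\ell_r-\ell_1$ minimization with unit-norm columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far recovery conditions for weighted $\ell_r-\ell_1$ minimization can be relaxed when the real measurement matrix has unit-norm columns. For every $0<r\le1$ and $\tau>0$ we identify a number $\Delta_r(\tau)$, independent of the weight, and construct such matrices with $\delta_{\tau s}\le\Delta_r(\tau)+o(1)$, as $s\to\infty$, for which some $s$-sparse signal is not recovered. Conversely, for unit-norm columns, $\delta_k<\Delta_r((k-1)/s)$ guarantees stable and robust recovery. The limiting threshold for the restricted isometry constant (RIC) $\delta_s$ is
$$\Delta_r(1)=\min_{0<t\le1}\frac{1+t^2}{2(t+t^{1-r})},$$
which rises from $\sqrt2-1$ towards $1/2$ as $r$ decreases. Without normalization no method can pass $1/3$. For $\ell_1$ minimization we find the limiting threshold in closed form at every order. For $\delta_{2s}$ it is $\sqrt3-1$, against $1/\sqrt2$ for general matrices. We also find the limiting threshold for $\delta_s$ when the restricted orthogonality constant (ROC) $\theta_{s,s}$ is bounded by a given number $\theta\ge1/2$.

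**Key words.** Compressed sensing; Weighted $\ell_r-\ell_1$ minimization; Restricted isometry property; Unit-norm columns; Priority sampling

## 1 Introduction

Compressed sensing seeks a sparse or nearly sparse vector $x\in\mathbb R^n$ from data
$$y=Ax+e,\qquad \|e\|_2\le\epsilon, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ is known. The standard decoder minimizes the $\ell_1$ norm over all vectors consistent with the data [1]. Zhou and Yu [2] proposed the non-convex alternative
$$\hat x\in\arg\min\{R(z):\|Az-y\|_2\le\epsilon\},\qquad R(z)=\|z\|_r^r-\alpha\|z\|_1^r. \tag{1.2}$$
Throughout, $0<r\le1$, $0\le\alpha\le1$ and $(r,\alpha)\ne(1,1)$. Thus (1.2) includes $\ell_r$ minimization ($\alpha=0$) and $\ell_1$ minimization ($r=1$).

**Definition 1.1.** *The RIC $\delta_k$ is the least number such that $\big|\|Au\|_2^2-\|u\|_2^2\big|\le\delta_k\|u\|_2^2$ for all $k$-sparse $u$. The ROC $\theta_{s,s}$ is the least number such that $|\langle Au,Av\rangle|\le\theta_{s,s}\|u\|_2\|v\|_2$ for all disjointly supported $s$-sparse $u,v$. We call $A$ normalized if all its columns have Euclidean norm one.*

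For general matrices, the sharp conditions for $\ell_1$ recovery of $s$-sparse signals are known. Cai and Zhang obtained $\delta_s<1/3$ [3], $\delta_s+\theta_{s,s}<1$ [4], and $\delta_{\tau s}<\sqrt{1-1/\tau}$ for $\tau\ge4/3$ [5]. Zhang and Li obtained $\delta_{\tau s}<\tau/(4-\tau)$ for $\tau<4/3$ [6]. They also found the optimal bound on $\delta_{2s}$ for $\ell_r$ minimization [7], matching examples of Davies and Gribonval [8].

For (1.2), sufficient conditions appear in [2, 9, 10]. Our starting point is the condition
$$\delta_s+\nu(s)\theta_{s,s}<1 \tag{1.3}$$
of Huang and Zhang [11]. Their argument needs the denominator in the definition of $\nu(s)$ to be positive, and then $\nu(s)\ge2^{1/r-1}$. They derive from (1.3) a condition on $\delta_s$ alone and a coherence condition for normalized matrices, and they ask for sharp results.

The conditions of [11] become very restrictive as $r\to0$, although non-convexity is expected to help. Over general matrices it cannot help at order $s$, because the counterexamples in [3, 4] have a $2s$-sparse null vector and defeat every decoder. Many measurement matrices, however, are normalized, including random sign matrices and subsampled Hadamard matrices. The closest earlier obstruction we know in this class is the regular simplex of Cai, Wang and Xu [12], for which $\delta_s=(s-1)/(2s-1)$. It leaves the limiting threshold anywhere between $1/3$ and $1/2$.

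We close this gap for all $r$ and $\alpha$, and we determine the limiting threshold at every other order $\tau s$ as well. The examples have two-level null vectors, as in [8], but their Gram matrices have unit diagonal. The matching guarantees follow [5] in comparing two vectors whose sum is the recovery error. The new step is to sparsify these two vectors separately by priority sampling [13, 14], which normalization permits. Lagrange duality then reduces every error vector to the two-level case.

Sec. 2 collects the lemmas. Sec. 3 states the results and compares them with earlier ones. The proofs are in Sec. 4, and Sec. 5 concludes.

## 2 Preliminaries

We assume $n\ge2s$, and $n\ge k$ when $\delta_k$ is used. The vector $u_I$ agrees with $u$ on $I$ and vanishes elsewhere. The sets $T$ and $S$ index $s$ largest entries in modulus of $x$ and $h$, respectively. Put
$$\mathcal C=\{h\in\mathbb R^n:\|h_{S^c}\|_r\le\|h_S\|_r\}.$$
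For an integer $\ell\ge1$, the $\ell$-support norm [15, 16] is given by
$$\|w\|_{(\ell)}^2=\inf\Big\{\sum_i w_i^2/p_i:\ 0<p_i\le1,\ \sum_ip_i\le\ell\Big\}.$$
In infima of this kind, allowing terms $0/0=0$ does not change the value. We have $\|w\|_{(\ell)}\ge\|w\|_2$, with equality for $\ell$-sparse $w$. Rescaling the $p_i$ gives
$$\|w\|_{(\ell')}^2\le(\ell/\ell')\|w\|_{(\ell)}^2\qquad(\ell'\le\ell). \tag{2.1}$$

We first quote a result from sampling theory.

**Lemma 2.1** ([13, 14]). *Let $k\ge2$ and $w\in\mathbb R^n$. There is a random $k$-sparse vector $\hat w$ such that*
$$\mathbb E\hat w=w,\qquad \mathbb E\,\hat w_i\hat w_j=w_iw_j\ \ (i\ne j),\qquad \mathbb E\|\hat w\|_2^2\le\|w\|_{(k-1)}^2.$$

If $w$ is $k$-sparse, take $\hat w=w$. Otherwise $\hat w$ is the priority sample. Give index $i$ the priority $|w_i|/U_i$, with $U_i$ independent and uniform on $(0,1)$. Keep the $k$ indices of highest priority, with values $\operatorname{sgn}(w_i)\max\{|w_i|,Z\}$, where $Z$ is the $(k+1)$st highest priority.

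The two identities are due to Duffield, Lund and Thorup [13]. The inequality restates Szegedy's theorem [14]: the total variance $\sum_i\operatorname{Var}\hat w_i$ is at most that of optimal threshold sampling of size $k-1$. The latter is the infimum of $\sum_iw_i^2(1/p_i-1)$ over $0<p_i\le1$ with $\sum_ip_i\le k-1$.

**Lemma 2.2.** *If $A$ is normalized and $k\ge2$, then every $w\in\mathbb R^n$ satisfies*
$$\big|\|Aw\|_2^2-\|w\|_2^2\big|\le\delta_k\|w\|_{(k-1)}^2.$$

*Proof.* The matrix $M=A^\top A-I$ has zero diagonal, so $w^\top Mw=\mathbb E\,\hat w^\top M\hat w$. Now use $|\hat w^\top M\hat w|\le\delta_k\|\hat w\|_2^2$ and Lemma 2.1. □

The next lemma removes the term $\alpha\|h\|_1^r$ from the cone inequality of [11]. It is a quantitative form of the majorization idea of Tran and Webster [17], applied to $r$th powers.

**Lemma 2.3.** *If $R(z)\le R(x)$ and $h=z-x$, then*
$$\|h_{S^c}\|_r^r\le\|h_S\|_r^r+c_0\|x_{T^c}\|_r^r,\qquad c_0=1+\frac1{1-\alpha2^{r-1}}.$$

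*Proof.* Let $z^*$ be the nonincreasing rearrangement of $|z|$, and let $\sigma_j(z)=\sum_{i>j}(z_i^*)^r$. Write $\sigma=\sigma_s(x)$ and $D=\|h\|_r^r-2\|h_S\|_r^r$.

Fix $0\le j\le s$, and let $K$ index $j$ largest entries of $|z|$. Choose $K'$ of size $j$ with $K\cap T\subseteq K'\subseteq T$. Then $\sigma_j(x)\le\|x_{T\setminus K'}\|_r^r+\sigma$. The sets $T\setminus K'$ and $(T\cup K)^c$ are disjoint subsets of $K^c$, so
$$\sigma_j(z)\ge\|x_{T\setminus K'}\|_r^r-\|h_{T\setminus K'}\|_r^r+\|h_{(T\cup K)^c}\|_r^r-\sigma.$$
The set $T'=(K\setminus T)\cup(T\setminus K')$ has at most $s$ elements. Hence
$$\sigma_j(z)-\sigma_j(x)\ge\|h\|_r^r-\|h_T\|_r^r-\|h_{T'}\|_r^r-2\sigma\ge D-2\sigma.$$
For $j>s$ we have $\sigma_j(z)-\sigma_j(x)\ge-\sigma$.

Let $\pi_i=z_i^*/\|z\|_1$, or $\pi_i=1/n$ if $z=0$. Put $\omega_0=0$ and $\omega_i=1-\alpha\pi_i^{1-r}$, with $0^0=1$. The $\omega_i$ are nondecreasing, lie in $[0,1]$, and satisfy $\omega_{s+1}\ge1-\alpha2^{r-1}>0$. We have $R(z)=\sum_i\omega_i(z_i^*)^r$, while Hölder's inequality gives $R(x)\le\sum_i\omega_i(x_i^*)^r$. Summation by parts yields
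$$0\ge\sum_{j=0}^{n-1}(\omega_{j+1}-\omega_j)\big(\sigma_j(z)-\sigma_j(x)\big)\ge\omega_{s+1}(D-2\sigma)-(1-\omega_{s+1})\sigma.$$
Thus $D\le(1+1/\omega_{s+1})\sigma$. □

**Lemma 2.4.** *Let $\kappa,\Lambda>0$. Suppose that $\|Ah\|_2\ge\kappa\|h\|_2$ on $\mathcal C$, and that $\|Aw\|_2\le\Lambda\|w\|_2$ for all $s$-sparse $w$. Then, under (1.1), every solution of (1.2) satisfies*
$$\|\hat x-x\|_2\le C\,\frac{\|x_{T^c}\|_r}{s^{1/r-1/2}}+\frac{4\epsilon}{\kappa}, \tag{2.2}$$
*where $C$ depends only on $r$, $\alpha$ and $\Lambda/\kappa$.*

*Proof.* Let $h=\hat x-x$ and $D=c_0\|x_{T^c}\|_r^r$. Form $h'$ from $h$ by increasing the modulus of each entry in $S$ to $(|h_i|^r+D/s)^{1/r}$, keeping its sign. By Lemma 2.3, $h'\in\mathcal C$.

Choose $c\in(0,1)$ with $(1-c)^{1-1/r}\le1+\kappa/(2\Lambda)$. By convexity,
$$|h_i'|\le(1-c)^{1-1/r}|h_i|+c^{1-1/r}(D/s)^{1/r}\qquad(i\in S).$$
Since $\|Ah\|_2\le2\epsilon$ and $h'-h$ is $s$-sparse,
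$$\kappa\|h\|_2\le\kappa\|h'\|_2\le2\epsilon+\Lambda\|h'-h\|_2\le2\epsilon+\frac\kappa2\|h\|_2+\Lambda c^{1-1/r}\sqrt s\,(D/s)^{1/r}.$$
Rearranging gives (2.2). □

The last lemma is needed only for the condition involving the ROC.

**Lemma 2.5.** *Let $h\in\mathcal C$ with $\|h_S\|_2=1$ and $h_{S^c}\ne0$. Then $\|h_{S^c}\|_2^2=t^{2-r}$ for some $t\in(0,1]$, and $\|h_{S^c}\|_{(s)}\le t^{1-r}$.*

*Proof.* Let $v=\sqrt s\,|h_{S^c}|$. Then $0\le v_i\le1$ and $\sum_iv_i^r\le s$, so $\|v\|_2^2\le s$. This proves the first claim. If $r=1$, the second follows by taking $p_i=v_i$.

Let $r<1$ and $\gamma=1/(1-r)$. If $v$ is $s$-sparse, put $\lambda=0$. Otherwise choose $\lambda>0$ so that the numbers $p_i=\min\{1,v_i/\lambda\}$ sum to $s$. With $B=\{i:v_i>\lambda\}$, in both cases
$$\sum_{i\notin B}v_i=(s-|B|)\lambda,\qquad \|v\|_{(s)}^2\le\sum_{i\in B}v_i^2+(s-|B|)\lambda^2.$$
The weighted AM–GM inequality gives $a^2+\gamma b^{\gamma+1}a^r\ge(\gamma+1)b^\gamma a$ for $a,b\ge0$. For $i\notin B$, apply it with $(a,b)=(v_i,\lambda)$. For $i\in B$, apply it with $a=b=v_i$ to get
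$$v_i^2\ge v_i^{\gamma+1}+\gamma v_i^{\gamma+1}(1-v_i^r)\ge v_i^{\gamma+1}+\gamma\lambda^{\gamma+1}(1-v_i^r).$$
Sum over all $i$, use $\sum_iv_i^r\le s$, and then apply the power mean inequality with $\gamma+1\ge2$:
$$t^{2-r}=\frac{\|v\|_2^2}s\ge\frac1s\Big(\sum_{i\in B}v_i^{\gamma+1}+(s-|B|)\lambda^{\gamma+1}\Big)\ge\|h_{S^c}\|_{(s)}^{\gamma+1}.$$
Since $\gamma+1=(2-r)/(1-r)$, the claim follows. □

## 3 Main results

The thresholds come from an extremal problem in the plane. It describes a null vector with about $s$ entries equal to $1$ and about $Ns$ entries equal to $t$. For $0<t\le1$, $\beta\ge0$ and $\tau>0$, put $N=t^{-r}$, $\mu=t^{1-r}$ and
$$Q_{t,\beta}(X,Y)=\frac\beta\mu(\mu X-Y)^2-X^2-\frac{Y^2}N,$$
$$P_{t,\tau}(X,Y)=\inf\Big\{\frac{X^2}p+\frac{Y^2}q:\ 0<p\le1,\ 0<q\le N,\ p+q\le\tau\Big\}.$$
Let $d(t,\beta,\tau)=\sup_{\xi\ne0}|Q_{t,\beta}(\xi)|/P_{t,\tau}(\xi)$, and define
$$\Delta_r(\tau)=\inf_{0<t\le1,\ \beta\ge0}d(t,\beta,\tau),\qquad \Gamma_r(\theta)=\inf_{0<t\le1,\ 0\le\beta\le\theta}d(t,\beta,1).$$
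By the Cauchy–Schwarz inequality,
$$P_{t,\tau}(X,Y)\ge(|X|+|Y|)^2/\tau,\quad\text{with equality if }\tau\le1. \tag{3.1}$$
Taking $\beta=0$ shows that $\Delta_r\le1$. Since $Q_{1,1/2}=-\frac12(X+Y)^2$, we have $\Gamma_r(\theta)\le1/2$ for $\theta\ge1/2$.

We begin with the examples.

**Theorem 3.1.** *Fix $r,\alpha$ and $\eta>0$. In each of the following cases, for all sufficiently large $s$, there are a normalized matrix $A$ with the stated property and an $s$-sparse $x$ that does not solve (1.2) with $y=Ax$ and $\epsilon=0$.*

*(i) Given $\tau>0$: $\delta_k\le\Delta_r(\tau)+\eta$ for all $k\le\tau s$.*

*(ii) Given $\theta\ge1/2$: $\delta_s\le\Gamma_r(\theta)+\eta$ and $\theta_{s,s}\le\theta+\eta$.*

The next two theorems show that these examples are asymptotically optimal.

**Theorem 3.2.** *Let $A$ be normalized, $s\ge1$, $k\ge2$ and $\tau=(k-1)/s$. If*
$$\delta_k<\Delta_r(\tau), \tag{3.2}$$
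*then (2.2) holds with $\kappa=(\Delta_r(\tau)-\delta_k)/3$ and $C=C(r,\alpha,\tau,\kappa)$. In particular, every $s$-sparse signal is recovered exactly when $\epsilon=0$.*

**Theorem 3.3.** *Let $A$ be normalized, $s\ge2$ and $\theta\ge1/2$. If*
$$g:=\min\Big\{\theta-\theta_{s,s},\ \Gamma_r(\theta)-\frac s{s-1}\delta_s\Big\}>0,$$
*then (2.2) holds with $\kappa=g/6$ and $C=C(r,\alpha,g)$.*

In the main cases the thresholds are explicit.

**Theorem 3.4.** *(i) For $0<r\le1$ and $0<\tau\le1$,*
$$\Delta_r(\tau)=\tau\min_{0<t\le1}\frac{1+t^2}{2(t+t^{1-r})}.$$
*The number $\Delta_r(1)$ is strictly decreasing in $r$ and tends to $1/2$ as $r\to0$.*

*(ii) For $r=1$,*
$$\Delta_1(\tau)=\begin{cases}(\sqrt2-1)\tau,&0<\tau\le\sqrt2,\\ 1-\tau+\sqrt{\tau^2-1},&\tau\ge\sqrt2.\end{cases}$$

*(iii) For $0<r\le1$ and $1/2\le\theta\le1/\sqrt2$,*
$$\Gamma_r(\theta)\ge\Gamma_1(\theta)=\theta+\frac1{2\theta}-1.$$

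**Remark 3.5.** Rescaling $p$ and $q$ shows that $\Delta_r(\tau')\ge(\tau'/\tau)\Delta_r(\tau)$ for $\tau'\le\tau$. Hence $\delta_k<(1-1/k)\Delta_r(k/s)$ implies (3.2). So if $k/s=\tau$ is fixed and $s\to\infty$, the infimum of $\delta_k$ over normalized matrices on which exact recovery fails tends to $\Delta_r(\tau)$, for every $\alpha$. In cases (i) and (ii) of Theorem 3.4 the infimum defining $\Delta_r$ is attained, and the proof of Theorem 3.1 gives the rate $O(1/s)$.

**Remark 3.6.** For even $s$, the bound on $\delta_s$ in [11, Remark 3.2] is $1/(1+2\nu(s))\le1/(1+2^{1/r})$. It compares with the limiting thresholds as follows.

| $r$ | $1$ | $3/4$ | $1/2$ | $1/4$ |
|---|---|---|---|---|
| Bound of [11], at most | 0.333 | 0.284 | 0.200 | 0.059 |
| Barrier for general matrices and any decoder [3] | 0.333 | 0.333 | 0.333 | 0.333 |
| Threshold $\Delta_r(1)$ for normalized matrices | 0.414 | 0.459 | 0.483 | 0.496 |

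For normalized matrices, then, decreasing $r$ gives a strict gain at order $s$. The threshold approaches the barrier $1/2$ of [12], which applies to every decoder.

**Remark 3.7.** The results also improve the bounds for $\ell_1$ minimization with normalized matrices. Condition (3.2) is weaker than $\delta_s<1/3$ once $s\ge6$, and weaker than $\delta_{2s}<1/\sqrt2$ once $s\ge7$. The limits are $\sqrt2-1$ and $\sqrt3-1$. In fact $\Delta_1(\tau)$ exceeds the general threshold of [5, 6] for every $\tau>0$. For $\tau\le\sqrt2$ this is a direct comparison, and for $\tau\ge\sqrt2$ it follows from
$$\Delta_1(\tau)^2=\Big(1+\big(\tau-\sqrt{\tau^2-1}\big)^2\Big)\Big(1-\frac1\tau\Big).$$

**Remark 3.8.** The simplex of [12] has $\delta_s+\theta_{s,s}=1$, so the coefficient in (1.3) cannot be less than $1$ even for normalized matrices. The true boundary, however, is curved. By Theorems 3.2–3.4, if $A$ is normalized, $s\ge2$ and $1/2\le\theta_{s,s}\le1/\sqrt2$, then
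$$\frac s{s-1}\delta_s+\theta_{s,s}<1+\frac{(2\theta_{s,s}-1)^2}{2\theta_{s,s}}$$
suffices for all $r$ and $\alpha$. For $r=1$ this is asymptotically sharp throughout the interval.

## 4 Proofs

**Proof of Theorem 3.1.** Fix $t,\beta,\tau$. The constants in $O(\cdot)$ depend only on these numbers and on $r$. Let $s'=s-1$, and take disjoint index sets $I,J$ with $|I|=s'$ and $|J|=\lceil Ns'\rceil-1$. Add at least one further index, and enough to make $n\ge\max\{2,\tau\}s$. Put $h=\mathbf 1_I+t\mathbf 1_J$.

Let $G$ be the symmetric matrix with unit diagonal whose off-diagonal entries are $a/s'$ within $I$, $c/s'$ within $J$, $-\beta/s'$ between $I$ and $J$, and zero elsewhere. Choose $a,c$ so that $Gh=0$, that is,
$$1+a\frac{s'-1}{s'}-\beta t\frac{|J|}{s'}=0,\qquad t+ct\frac{|J|-1}{s'}-\beta=0.$$
Then
$$a=Q_{t,\beta}(1,0)+O(1/s),\qquad c=Q_{t,\beta}(0,1)+O(1/s).$$

On zero-sum vectors supported in $I$ or in $J$, the matrix $G$ acts as $1-a/s'$ or $1-c/s'$. Both are positive for large $s$. On the invariant plane spanned by $\mathbf 1_I$ and $\mathbf 1_J$, it is represented in the corresponding orthonormal basis by a symmetric $2\times2$ matrix with a positive null vector and a nonpositive off-diagonal entry. Such a matrix has nonnegative diagonal and zero determinant. Hence $G\succeq0$, and $G=A^\top A$ for a normalized $A$ with $Ah=0$.

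Let $w$ have at most $\tau s$ nonzero entries, of which $k_1$ lie in $I$ and $k_2$ in $J$. Put $X=\sum_Iw_i/\sqrt{s'}$ and $Y=\sum_Jw_i/\sqrt{s'}$. Taking $(p,q)=(k_1/s,k_2/s)$ and using Cauchy–Schwarz gives $P_{t,\tau}(X,Y)\le(s/s')\|w\|_2^2$. By (3.1),
$$\begin{aligned}\|Aw\|_2^2-\|w\|_2^2&=aX^2-2\beta XY+cY^2-\frac{a\|w_I\|_2^2+c\|w_J\|_2^2}{s'}\\&=Q_{t,\beta}(X,Y)+O(1/s)\|w\|_2^2.\end{aligned}$$
Therefore $\delta_k\le d(t,\beta,\tau)+O(1/s)$ for $k\le\tau s$. Also
$$\theta_{s,s}\le s\max_{i\ne j}|G_{ij}|\le\max\{\beta,d(t,\beta,1)\}+O(1/s).$$
Choose $(t,\beta)$ so that $d$ is within $\eta/2$ of the relevant infimum. This gives the bounds in (i) and, since $\Gamma_r(\theta)\le1/2\le\theta$, those in (ii).

It remains to show that recovery fails. Let $e_0$ be a coordinate vector outside $I\cup J$, and put
$$x=\mathbf 1_I+Ke_0,\qquad z=x-h=-t\mathbf 1_J+Ke_0.$$
Then $x$ is $s$-sparse, $Az=Ax$, and $\|z\|_r^r-\|x\|_r^r=|J|t^r-s'<0$. If $r=1$, this gives $R(z)<R(x)$. If $r<1$, then $\|z\|_1^r-\|x\|_1^r\to0$ as $K\to\infty$, so $R(z)<R(x)$ for large $K$. □

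**Proof of Theorem 3.2.** Put $\ell=k-1=\tau s$. Fix $\delta$ with $\delta_k<\delta<\Delta_r(\tau)$, and fix $h\in\mathcal C\setminus\{0\}$. We shall split $h=u+w$ so that
$$\|u\|_2^2-\|w\|_2^2\ge\delta\big(\|u\|_{(\ell)}^2+\|w\|_{(\ell)}^2\big). \tag{4.1}$$

*Step 1: a splitting in the plane.* Fix $t\in(0,1]$. Write $P=P_{t,\tau}$, $F(X,Y)=X^2+Y^2/N$ and $L(X,Y)=\mu X-Y$. We claim that there are $\xi,\xi'\in\mathbb R^2$ with
$$\xi+\xi'=(1,\mu),\qquad F(\xi)-F(\xi')\ge\delta\big(P(\xi)+P(\xi')\big). \tag{4.2}$$
Suppose not. If $L(\xi)=1=-L(\xi')$, then $\xi+\xi'$ is a multiple of $(1,\mu)$, and
$$F(\xi)-\delta P(\xi)\le F(\xi')+\delta P(\xi').$$
This follows by homogeneity if the multiple is nonzero, and it is trivial if $\xi'=-\xi$.

Let $b\ge0$ be the infimum of the right side over $L(\xi')=-1$. Then $|b-F(\xi)|\le\delta P(\xi)$ whenever $L(\xi)=1$. By homogeneity and continuity, $|bL^2-F|\le\delta P$ on $\mathbb R^2$. Thus $d(t,b\mu,\tau)\le\delta$, which contradicts $\delta<\Delta_r(\tau)$.

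*Step 2: a scalar inequality.* For $\lambda,\lambda'\ge0$ define
$$H_\lambda(f)=\inf_{0<p\le1}\Big(\frac{f^2}p+\lambda p\Big),\qquad \Phi(a)=\sup_{f+f'=a}\big[f^2-f'^2-\delta H_\lambda(f)-\delta H_{\lambda'}(f')\big].$$
The function $\Phi$ is finite because $f^2-f'^2=a(f-f')$ and $H_\lambda(f)\ge f^2$. It is even, and $\Phi(0)=0$. Put $c=\delta\tau(\lambda+\lambda')$. We claim that
$$\Phi(a)+(a/b)^r\Phi(b)+c\ge0\qquad(a\ge b>0). \tag{4.3}$$
Apply (4.2) with $t=b/a$, so that $N=(a/b)^r$. Write $a\xi=(f_1,Nf_2)$ and $a\xi'=(f_1',Nf_2')$. Then $f_1+f_1'=a$ and $f_2+f_2'=b$. The definitions give
$$F(a\xi)=f_1^2+Nf_2^2,\qquad P(a\xi)\ge H_\lambda(f_1)+NH_\lambda(f_2)-\lambda\tau,$$
where $q/N$ serves as the variable in $H_\lambda(f_2)$. The same relations hold for $\xi'$ with $\lambda'$. Substituting them into (4.2), multiplied by $a^2$, proves (4.3). The case $a=b$ also shows that $\Phi\ge-c/2\ge-c$.

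*Step 3: summing over the cone.* Let $\phi$ be the minimum of $0$ and the numbers $\Phi(h_j)/|h_j|^r$ with $j\notin S$ and $h_j\ne0$. By Step 2, $\Phi(h_i)+\phi|h_i|^r+c\ge0$ for every $i\in S$. Since $\phi\le0$ and $h\in\mathcal C$,
$$\sum_{j\notin S}\Phi(h_j)\ge\phi\|h_{S^c}\|_r^r\ge\phi\|h_S\|_r^r.$$
Adding these inequalities gives
$$\sum_{i=1}^n\Phi(h_i)+\delta\ell(\lambda+\lambda')\ge0\qquad\text{for all }\lambda,\lambda'\ge0. \tag{4.4}$$

*Step 4: duality.* Consider the supremum of
$$\langle h,2u-h\rangle-\delta\sum_i\frac{u_i^2}{p_i}-\delta\sum_i\frac{(h_i-u_i)^2}{q_i}$$
over $u\in\mathbb R^n$ and $p,q\in(0,1]^n$, subject to $\sum_ip_i\le\ell$ and $\sum_iq_i\le\ell$. The objective is jointly concave and bounded above, and both constraints can be satisfied strictly. So strong Lagrange duality holds.

With multipliers $\delta\lambda$ and $\delta\lambda'$, the dual function is the left side of (4.4). Hence
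$$\sup_u\Big[\langle h,2u-h\rangle-\delta\|u\|_{(\ell)}^2-\delta\|h-u\|_{(\ell)}^2\Big]\ge0.$$
The bracket is continuous and tends to $-\infty$ as $\|u\|_2\to\infty$, so the supremum is attained. With $w=h-u$ we have $\langle h,2u-h\rangle=\|u\|_2^2-\|w\|_2^2$. This proves (4.1).

*Step 5: recovery.* Let $W=\|u\|_{(\ell)}^2+\|w\|_{(\ell)}^2$. Since $\delta_k<1$, Lemma 2.2 gives $\|Av\|_2\le\sqrt2\|v\|_{(\ell)}$ for every $v$. By the same lemma and (4.1),
$$(\delta-\delta_k)W\le\|Au\|_2^2-\|Aw\|_2^2=\langle Ah,A(u-w)\rangle\le2\sqrt W\,\|Ah\|_2.$$
Also $\|h\|_2\le\sqrt{2W}$. Letting $\delta\uparrow\Delta_r(\tau)$, we obtain
$$\|Ah\|_2\ge\tfrac13\big(\Delta_r(\tau)-\delta_k\big)\|h\|_2.$$
By (2.1), Lemma 2.4 applies with $\Lambda^2=2\max\{1,1/\tau\}$. □

**Proof of Theorem 3.3.** Put $\bar\delta=s\delta_s/(s-1)$. Then $\bar\delta<1/2$ and $g\le1/2$. By Lemma 2.4 with $\Lambda=\sqrt{3/2}$, it suffices to prove $\|Ah\|_2\ge g\|h\|_2/6$ for $h\in\mathcal C$ with $\|h_S\|_2=1$.

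If $h_{S^c}=0$, this follows from $\delta_s<1/2$. Otherwise take $t$ from Lemma 2.5, and write $h=u+\mu v$ with $u=h_S$ and $\mu=t^{1-r}$. Then
$$\|v\|_{(s)}\le1,\qquad \|v\|_2^2=1/N,\qquad \|h\|_2\le\sqrt2.$$
For $w=Xu+Yv$ we have $\|w\|_{(s)}\le|X|+|Y|$. Lemma 2.2 and (2.1) therefore give
$$\big|\|Aw\|_2^2-\|w\|_2^2\big|\le\bar\delta(|X|+|Y|)^2,\qquad \|Aw\|_2\le\sqrt{3/2}\,(|X|+|Y|). \tag{4.5}$$

Any $s$ entries of $f=(A^\top Au)_{S^c}$ have Euclidean norm at most $\theta_{s,s}$. Thus $\sum_ip_if_i^2\le\theta_{s,s}^2$ whenever $0<p_i\le1$ and $\sum_ip_i\le s$. By Cauchy–Schwarz, $|\langle Au,Av\rangle|\le\theta_{s,s}\|v\|_{(s)}\le\theta_{s,s}$.

Suppose that $\zeta=\|Ah\|_2\le g/4$, and put $\beta=\mu\|Av\|_2^2$. Then
$$0\le\beta=\langle Ah-Au,Av\rangle\le2\zeta+\theta_{s,s}<\theta.$$
Since $w-Xh=(Y-\mu X)v$, we have $Q_{t,\beta}(X,Y)=\|Aw-XAh\|_2^2-\|w\|_2^2$. By (4.5),
$$d(t,\beta,1)\le\bar\delta+\sqrt6\,\zeta+\zeta^2\le\bar\delta+3\zeta<\Gamma_r(\theta).$$
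This contradicts the definition of $\Gamma_r$. Hence $\|Ah\|_2>g/4\ge g\|h\|_2/6$. □

**Proof of Theorem 3.4.** (i) By (3.1) it suffices to treat $\tau=1$, where $P=(|X|+|Y|)^2$. Fix $t$ and put
$$\beta=\frac{t+\mu}{1+\mu^2},\qquad a=1-\beta\mu=\frac{1-t\mu}{1+\mu^2},\qquad f=f(t)=\frac{a^2+\beta^2}{2\beta}=\frac{1+t^2}{2(t+\mu)}.$$
Then $Q_{t,\beta}=a(Y^2-X^2)-2\beta XY$. The map $(X,Y)\mapsto(Y,-X)$ preserves $P$ and reverses the sign of $Q_{t,\beta}$, so
$$\max(Q_{t,\beta}/P)=\max(-Q_{t,\beta}/P). \tag{4.6}$$
Since $Q_{t,\beta'}$ is pointwise nondecreasing in $\beta'$, (4.6) shows that this $\beta$ minimizes $d(t,\cdot,1)$.

The maximum of $-Q_{t,\beta}/P$ is attained with $X,Y\ge0$. There,
$$fP+Q_{t,\beta}=(f-a)X^2-2(\beta-f)XY+(f+a)Y^2.$$
This is a square, because $f\ge a$ and $(\beta-f)^2=f^2-a^2$. Hence $d\le f$. If $a\le\beta$, then $f\le\beta$ and the square vanishes at $(\sqrt{f+a},\sqrt{f-a})$, so $d=f$. If $a>\beta$, then $a+\beta\mu=1$ gives $d\ge a>1/2=f(1)$. Therefore $\Delta_r(1)=\inf_tf(t)$.

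We have $f'(1)=r/4>0$ and $f(0+)\ge1/2$, so the infimum is attained in $(0,1)$. At each such $t$, the value $f(t)$ is strictly decreasing in $r$, and hence so is $\Delta_r(1)$. Finally, $t^{1-r}\le t+r$ gives $f(t)\ge1/(2+2r)$, which proves the limit.

(ii) Here $Q=\beta(X-Y)^2-X^2-tY^2$ and $N=1/t$. For $\gamma>0$, the points $\xi_\pm=(1\pm\gamma,1)$ satisfy $Q(\xi_-)-Q(\xi_+)=4\gamma$. Thus, for all $t$ and $\beta$,
$$d\ge\frac{4\gamma}{P(\xi_+)+P(\xi_-)}. \tag{4.7}$$

Let $\tau\le\sqrt2$ and $\gamma=\sqrt2$. For both points, the pair $(p,q)$ proportional to $(|X|,|Y|)$ with sum $\tau$ has $p,q\le\tau/\sqrt2\le1$. So $P(\xi_+)+P(\xi_-)=(8+4\sqrt2)/\tau$, and $d\ge(\sqrt2-1)\tau$. By (3.1) and part (i), equality holds at $t=\sqrt2-1$, $\beta=1/\sqrt2$.

Now let $\tau>\sqrt2$, and put
$$\rho=\sqrt{\tau^2-1}>1,\qquad \gamma=\frac\tau\rho,\qquad \delta=1-\tau+\rho=\frac{2\rho}{1+\tau+\rho}<1.$$
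If $N\ge\rho$, use $(p,q)=(1,\tau-1)$ for $\xi_+$ and $(p,q)=(\tau-\rho,\rho)$ for $\xi_-$. This gives
$$P(\xi_+)+P(\xi_-)\le(1+\gamma)^2+\frac1{\tau-1}+\frac\tau{\rho^2}=\frac{2\tau(1+\tau+\rho)}{\rho^2},$$
so $d\ge\delta$ by (4.7). If $N<\rho$, the point $(1,1)$ gives
$$d\ge\frac{1+1/N}{1+1/\min\{N,\tau-1\}}\ge\min\Big\{1,\Big(1+\frac1\rho\Big)\frac{\tau-1}\tau\Big\}\ge\delta.$$
The last inequality reduces to $\rho(\tau+2)\ge\tau(\tau+1)$, which after squaring is $\tau^2\ge2$. Hence $\Delta_1(\tau)\ge\delta$.

For the reverse inequality take $t=\gamma-1$ and $\beta=1/\tau$. Note that $t=1/(\rho(\tau+\rho))<\beta<1$. Using $1-\delta=t\rho$, expansion gives
$$\delta(|X|+|Y|)^2-\tau Q(X,Y)\ge\rho(|X|-t|Y|)^2\ge0.$$
So $Q\le\delta P$ by (3.1).

To bound $-Q$, let $B$ be its symmetric bilinear form. Its determinant $(1-\beta)(t-\beta)-\beta^2$ is negative, so $B(\xi_+,\xi_+)B(\xi,\xi)\le B(\xi_+,\xi)^2$ for all $\xi=(X,Y)$. Direct computation gives
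$$B(\xi_+,\xi)=\delta\Big((1+\gamma)X+\frac Y{\tau-1}\Big),\qquad (1+\gamma)(\tau-1)=\frac{\rho(\tau+\rho)}{\tau+1}\ge1.$$
For $0<p\le1$ and $0<q\le\tau-p$, Cauchy–Schwarz now yields
$$B(\xi_+,\xi)^2\le\delta^2\Big(p(1+\gamma)^2+\frac q{(\tau-1)^2}\Big)\Big(\frac{X^2}p+\frac{Y^2}q\Big)\le\delta B(\xi_+,\xi_+)\Big(\frac{X^2}p+\frac{Y^2}q\Big).$$
Since $B(\xi_+,\xi_+)>0$, we conclude that $-Q\le\delta P$. Thus $d\le\delta$.

(iii) We have
$$Q_{t,\beta}(X,\mu Y)=\beta\mu(X-Y)^2-X^2-t^{2-r}Y^2.$$
This is the form for $r=1$ with parameters $(t^{2-r},\beta\mu)$. Since $\mu\le1$, it follows that $\Gamma_r(\theta)\ge\Gamma_1(\theta)$.

Let $r=1$. If $\beta\le1/2$, then $d\ge|Q(1,0)|\ge1/2$, with equality at $(t,\beta)=(1,1/2)$. If $1/2<\beta\le\theta$, then (4.6) holds at $t=2\beta-1$, where $a=1-\beta\le\beta$. The form $Q$ is pointwise nonincreasing in $t$, and $P$ does not depend on $t$. So this $t$ minimizes $d(\cdot,\beta,1)$, and by part (i) the minimum is $\beta+1/(2\beta)-1$. This expression equals $1/2$ at $\beta=1/2$ and decreases on $[1/2,1/\sqrt2]$, which proves the formula. □

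## 5 Conclusion

For real matrices with unit-norm columns, we have determined the limiting RIC threshold of weighted $\ell_r-\ell_1$ minimization at every order $\tau s$, and the limiting trade-off between $\delta_s$ and a bound $\theta\ge1/2$ on $\theta_{s,s}$. A two-block Gram matrix is asymptotically extremal in each case. The exponent $r$ changes the threshold already at order $s$, while the weight $\alpha$ does not affect any of these limits. Exact thresholds for finite $s$ and ROC bounds below $1/2$ are not treated here.
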